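# A Low-degree Phase Transition in the Number of Graphs for Multiple Gaussian Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest degree of a polynomial estimator that aligns $p$ Gaussian graphs on $n$ nodes with correlation $\rho$. Even and Ganassali (2026) proved a lower bound of order $\rho^{-1/7}$, valid for every $p$. We show that the correct exponent depends on $p$. If $\log p\le\log^2(1/\rho)/\log\log(1/\rho)$, degree $\rho^{-2}$ is necessary up to logarithmic factors. It is also sufficient once $\rho$ exceeds the information-theoretic threshold by a constant factor. For arbitrary $p$, degree of order $\rho^{-1}$ is necessary, and this is attained up to logarithmic factors for large $p$. When $\rho=n^{-a}$ with $0<a\le 1/16$, the degree falls from $n^{2a+o(1)}$ to $n^{a+o(1)}$ at $\log p\asymp\log^2n/\log\log n$.

## 1 INTRODUCTION

**Graph alignment.** In graph alignment, one observes noisy copies of a graph with scrambled node labels and tries to match their nodes. Additional copies lower the correlation at which this is statistically possible. We ask whether they also lower the computational cost.

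**Set-up.** Let $E=\binom{[n]}2$, and let $H,Z_1,\dots,Z_p$ be standard Gaussian vectors in $\mathbb R^E$. Let $\pi_1^\star,\dots,\pi_p^\star$ be uniform permutations of $[n]$. All of these are independent. Writing $H^\pi_{\{u,v\}}=H_{\{\pi(u),\pi(v)\}}$, we observe
$$G_j=\sqrt\rho\,H^{\pi_j^\star}+\sqrt{1-\rho}\,Z_j,\qquad j\in[p].$$

**Related work.** The information-theoretic (IT) threshold is due to Ganassali (2022) and Wu et al. (2022) for $p=2$, and to Vassaux and Massoulié (2025) for fixed $p$. For general $p$, Even and Ganassali (2026) showed that the threshold for matching almost all nodes is
$$\rho\asymp\frac{\log n}{n}\vee\sqrt{\frac{\log n}{np}}.\tag{1}$$

Ding and Li (2022) align two graphs in polynomial time for constant $\rho$. For detecting correlation between two Erdős–Rényi graphs, Ding et al. (2025) rule out degree $O(1/\rho)$. See Oren et al. (2024) for weighted graphs. Li (2025) passes from detection to recovery, conditionally on the low-degree conjecture.

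The closest result is Theorem 3.2 of Even and Ganassali (2026): for every $p$, degree-$D$ estimation fails when $\rho D^7\to0$ and $D=o(n)$. We know of no stronger bound for multiple graphs. It leaves two questions open.

> *(Q1). What is the true trade-off between degree and correlation?*
>
> *(Q2). Does it depend on $p$, and how many graphs does it take to change it?*

**The low-degree model of computation.** As in Schramm and Wein (2022) and Even and Ganassali (2026), we estimate one entry of the node alignment matrix:
$$x=\mathbf 1\{\pi_1^\star(1)=\pi_2^\star(1)\},\qquad \mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\mathbb E\big[(f(G_1,\dots,G_p)-x)^2\big].$$
The best constant has error $1/n-1/n^2$. We write $D^\star$ for the smallest $D$ with $\mathrm{MMSE}_{\le D}\le1/(2n)$. Degree is a heuristic proxy for running time. Our theorems are unconditional statements about polynomials.

**Our contribution.** For (Q1), we replace $\rho^{-1/7}$ by $\rho^{-2}$, up to logarithms, for up to quasi-polynomially many graphs. For all $p$, we replace it by $\rho^{-1}$. Both exponents are optimal. For (Q2), we construct an estimator of degree about $\rho^{-1}$ from quasi-polynomially many graphs, provided $\rho\ge n^{-1/16}$.

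**Main message.** Let $\rho=n^{-a}$ with $0<a<1$ fixed, and assume $\rho$ exceeds (1) by a large constant factor. Polynomially many graphs never lower the exponent of $D^\star$ below $2a$, while sufficiently many halve it.

| Number of graphs | Range of $a$ | Previous bound | $D^\star$ |
|---|---|---|---|
| $\log p\le a^2\log^2n/\log\log n$ | $a<1$ | $\gtrsim n^{a/7}$ | $n^{2a+o(1)}$ |
| $\log p\ge Ca\log^2n/\log\log n$ | $a\le1/16$ | $\gtrsim n^{a/7}$ | $n^{a+o(1)}$ |
| $\log p\ge Cn^a\log^3n$ | $a<1$ | $\gtrsim n^{a/7}$ | $n^{a+o(1)}$ |

**Outline of the paper.** Section 2 states the lower bounds, Section 3 the upper bounds, and Section 4 their limitations. The appendices contain the proofs.

**Notations.** We set $\lambda=\log(1/\rho)$. The letters $c,C$ denote positive numerical constants that may change between lines. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_R$ for $L^R$ norms, and $\mu(f)=\int f\,d\mu$. The standard Gaussian measure is $\gamma$. Its orthonormal Hermite polynomials are $h_\alpha$, of degree $|\alpha|$, and $T_\theta h_\alpha=\theta^{|\alpha|}h_\alpha$. A function of a graph is *invariant* if relabeling the nodes does not change it.

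## 2 LOW DEGREE LOWER BOUNDS

### 2.1 Up to quasi-polynomially many graphs

Our main result, proved in Appendix B, holds for all $n,p\ge2$.

**Theorem 2.1.** *There is a numerical constant $\rho_0>0$ such that, if $0<\rho\le\rho_0$,*
$$\log p\le\frac{\lambda^2}{\log\lambda}\qquad\text{and}\qquad D\le\frac1{\rho^2\lambda^6},$$
*then*
$$\mathrm{MMSE}_{\le D}\ge\frac1n-\frac{1+\sqrt\rho}{n^2}-\frac{e^{-\lambda^2}}n.$$

For $\rho=n^{-a}$, the right-hand side is $1/n-(1+o(1))/n^2$. The degree may exceed $n$ when $a>1/2$. In that range no pair of graphs can be aligned on its own.

### 2.2 For larger $p$: a uniform bound

**Theorem 2.2.** *For all $n,p\ge2$ and $1\le D\le c/\rho$,*
$$\mathrm{MMSE}_{\le D}\ge\frac1n-\frac{1+C\rho D}{n^2}-\frac{e^{-c/(\rho D)}}n.$$

The proof is in Appendix C. As $n\to\infty$, the error is $(1-o(1))/n$ when $\rho D\to0$. It is $1/n-(1+o(1))/n^2$ when $\rho D\log n\to0$.

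**High-level proof strategy of Theorem 2.1.** With many graphs, the low-order invariants of $H$ can be estimated accurately, so the graphs are visibly dependent. We proceed in two steps.

1. We reveal these invariants to high precision, which costs far fewer than $\rho^{-2}$ bits. The low-degree likelihood ratio against a suitable non-Gaussian product measure is then close to $1$. The computation treats the degree in each sample separately, as in Brennan et al. (2021).
2. We turn this testing bound into a dual certificate in the sense of Sohn and Wein (2025). The natural certificate is a ratio of two low-degree likelihood ratios, which is not a polynomial. We replace it by a polynomial using a spectral multiplier of a Markov semigroup, following the interpolation method of Stein (1970).

## 3 LOW DEGREE UPPER BOUNDS

The next result, proved in Appendix D, shows that both exponents of Section 2 are attained.

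**Theorem 3.1.** *Let $n\ge C$ and $C\log n/n\le\rho\le1/4$. Then $\mathrm{MMSE}_{\le D}\le n^{-3}$ in each of the following cases:*

*(i) $\rho\ge C\sqrt{\log n/(np)}$ and $D\ge C\rho^{-2}\log^2n$;*

*(ii) $\log p\ge C\rho^{-1}\log^3n$ and $D\ge C\rho^{-1}\log^2n$.*

Far fewer graphs suffice when $\rho$ is not too small. The proof is in Appendix E.

**Theorem 3.2.** *Let $n\ge C$ and $n^{-1/16}\le\rho\le1/4$. If*
$$\log p\ge C\log n\Big(1+\frac{\lambda}{\log\log n}\Big)\qquad\text{and}\qquad D\ge\frac{C\log^4n}{\rho},$$
*then $\mathrm{MMSE}_{\le D}\le n^{-3}$.*

The four theorems give the table of Section 1. In particular, for $\rho=n^{-a}$ with $a\le1/16$, the bound on $\log p$ in Theorem 2.1 is optimal up to a factor depending only on $a$.

**High-level proof strategy of Theorem 3.2.** Each $G_j$ has correlation $\sqrt\rho$ with $H$. If $H$ were known, enumerating seeds, as Ding and Li (2022) do, would cost degree about $1/\rho$.

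We access $H$ through invariants, as in orbit recovery (Bandeira et al., 2023). They are built from subgraph counts (Barak et al., 2019) and combined in tensor networks (Moitra and Wein, 2019). The difficulty is that these networks may amplify estimation errors exponentially. We therefore project the estimated tensor onto the manifold of exact solutions, and show that this projection can be carried out within the degree budget.

## 4 DISCUSSION

**Comparison with genie arguments.** Even and Ganassali (2026) and Ameen and Hajek (2026) reduce to two graphs by revealing $H$ or the alignment of the other graphs. Our Theorem 2.2 uses the same reduction. It cannot give Theorem 2.1, because it raises the squared correlation to order at least $p\rho^2\wedge\rho$, where Proposition D.1 gives estimators of smaller degree.

**Limitations.** The degree bounds match only up to logarithmic factors. The conditions on $\log p$ in Theorems 2.1 and 3.2 have the same order only when $\rho$ is polynomially small. For $a>1/16$, we prove that the exponent drops, but not that the drop occurs at quasi-polynomial $p$.

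**Open questions.** Is there a sharp constant for the transition in $\log p$? For $\rho=(\log n)^{-b}$, Theorem 3.2 needs only polynomially many graphs. Are they necessary?

# Supplementary Material

## A First definitions and useful lemmas

We use the following known results.

- **Hypercontractivity** (Janson, 1997). For $R\ge2$, under $\gamma$, $\|\sum c_\alpha h_\alpha\|_R^2\le\sum(R-1)^{|\alpha|}c_\alpha^2$.
- **Rio's inequality** (Rio, 2009). If $R\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_R^2\le\|X\|_R^2+(R-1)\|Y\|_R^2$.
- **Stein interpolation** (Stein, 1970). Let $W_\zeta$, $0\le\Re\zeta\le1$, be a bounded, strongly continuous family of operators on $L^2$ of a probability space, holomorphic in the interior. Suppose it is contractive on $L^\infty$ for $\Re\zeta=0$ and on $L^2$ for $\Re\zeta=1$. Then $W_{2/q}$ is contractive on $L^q$ for $q\ge2$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013). For $Z\sim\gamma$, $\mathbb P(|Z^\top MZ-\operatorname{tr}M|>t)\le2\exp(-c\min(t^2/|M|^2,t/|M|_{\rm op}))$.

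Let $\tau$ be the transposition of $1$ and $\pi_2^\star(1)$. Replacing $H$ by $H^\tau$ and each $\pi_j^\star$ by $\tau^{-1}\pi_j^\star$ changes neither the observations nor $x$. In Appendices A–C, we may therefore take $\pi_2^\star$ uniform among permutations fixing $1$. Then $x=\mathbf 1\{\pi_1^\star(1)=1\}$.

Put $\xi=nx-1$ and $\mathrm{Adv}=\sup_{\deg f\le D}\mathbb E[\xi f]/\|f\|_2$. For side information $Y$ independent of $\xi$, let $\mathrm{Adv}_Y$ be the same supremum under the conditional law given $Y$. Orthogonal projection and Cauchy–Schwarz give
$$\mathrm{MMSE}_{\le D}=\frac{n-1-\mathrm{Adv}^2}{n^2},\qquad \mathrm{Adv}^2\le\mathbb E\,\mathrm{Adv}_Y^2,\qquad\mathrm{Adv}_Y^2\le n.\tag{2}$$

For a signed measure $\mu$, write $\mu^{(d)}=(\mu(h_\alpha))_{|\alpha|=d}$. For fixed $H$, let $P_H$ be the law of $\sqrt\rho H^\pi+\sqrt{1-\rho}Z$ with $\pi$ uniform. Then
$$P_H^{(d)}=\rho^{d/2}a_H^{(d)},\qquad a_H^{(d)}=(\mathbb E_\pi h_\alpha(H^\pi))_{|\alpha|=d}.$$
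Define the *rooted* versions $P_H^\bullet$ and $a_H^\bullet$ by conditioning on $\pi(1)=1$. Let $r_H$ be the smallest $r\ge1$ such that
$$|a_H^{(d)}|^2\vee|a_H^{\bullet(d)}|^2\le(164\,(d\vee r))^d\quad\text{for all }d\ge1.\tag{3}$$

**Lemma A.1.** *The vector $a_H^{(d)}$ lies in a fixed space of dimension at most $(11d)^d$. For fixed $z$ and $R\ge2$, $\|\langle a_H^{(d)},z\rangle\|_R\le R^{d/2}|z|$. The same holds for $a_H^\bullet$. Moreover, $\mathbb P(r_H>r)\le e^{-r}$ for $r\ge1$.*

*Proof.* View $\alpha$ as a multigraph with $d$ edges. The vector $a_H^{\bullet(d)}$ is the orthogonal projection of $(h_\alpha(H))_{|\alpha|=d}$ onto vectors that are constant on orbits of the stabilizer of $1$. The vector $a_H^{(d)}$ is a further projection. Every orbit has a representative supported in $[2d+1]$, so there are at most $\binom{d(2d+2)}d\le(11d)^d$ orbits. The second claim is hypercontractivity.

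For $R=2+r/d$, hypercontractivity and Minkowski's inequality give $\||a_H^{\bullet(d)}|\|_R^2\le(11(d+r))^d$. Since $22e^2<164$, Markov's inequality shows that (3) fails at $d$ with probability at most $e^{-dR}=e^{-2d-r}$. Sum over $d$. ∎

Associate with $\mu$ the formal series $\hat\mu(t)=\sum_\alpha\mu(h_\alpha)t^\alpha/\sqrt{\alpha!}$. For a series $\phi=\sum\phi_\alpha t^\alpha/\sqrt{\alpha!}$, set $\phi^{(d)}=(\phi_\alpha)_{|\alpha|=d}$ and
$$[\phi]_\sigma=\sum_d\sigma^d|\phi^{(d)}|/\sqrt{d!}.$$
This norm is submultiplicative, because $|\phi^{(d)}|/\sqrt{d!}$ is the Frobenius norm of the symmetric tensor representing the degree-$d$ part. By (3),
$$[\hat P_H-1]_\sigma\vee[\hat P_H^\bullet-1]_\sigma\le\sum_{d\ge1}(450\,\sigma^2\rho\,r_H)^{d/2}.\tag{4}$$

The next lemma is a form of the cumulant bound of Schramm and Wein (2022).

**Lemma A.2.** *Let $P$ be the law of $G=X+\sqrt{1-\rho}Z$, where $\rho\le1/2$ and $X$ is bounded and independent of $Z\sim\gamma$. For every signed measure $\mu$ with finite moments, $\sigma>0$ and $\deg f\le D$,*
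$$|\mu(f)|\le(1\vee\sqrt{2D}/\sigma)^D\,[\hat\mu/\hat P]_\sigma\,\|f\|_{L^2(P)}.$$

*Proof.* Let $u=\sum_{|\beta|\le D}(1-\rho)^{-|\beta|/2}(\hat\mu/\hat P)_\beta h_\beta(Z)$. We have
$$\mathbb E\big[h_\beta(Z)e^{\langle t,G\rangle-|t|^2/2}\big]=\hat P(t)(1-\rho)^{|\beta|/2}t^\beta/\sqrt{\beta!}.$$
Comparing coefficients gives $\mathbb E[uf(G)]=\mu(f)$. Conclude by Cauchy–Schwarz, using $2^dd!\le(2D)^d$ for $d\le D$. ∎

## B Proof of Theorem 2.1

Throughout, $\rho$ is small enough and $o(1)$ refers to $\rho\to0$. Set
$$p_*=e^{\lambda^2/\log\lambda},\qquad k=\Big\lfloor\frac{3\lambda}{2\log\lambda}\Big\rfloor,\qquad r=\rho^{-1/4},\qquad\theta=\rho^{1/8},$$
$$s=12\lambda,\qquad \frac2q+\frac1s=1,\qquad B=9s^2,\qquad K=\Big\lfloor\frac{10^{-5}}{\rho^2B^2}\Big\rfloor.$$
The assumptions give $p\le p_*$ and $D\log(pD)=o(K)$.

### B.1 Side information and reference measure

On $\{r_H\le r\}$, the vector $(\rho^{d/2}a_H^{(d)})_{1\le d\le k}$ lies in a unit ball of dimension at most $k(11k)^k=\rho^{-3/2+o(1)}$. Partition this event into at most $\exp(\rho^{-1.6})$ cells, on each of which the vector has diameter at most $1/p_*$. Call a cell *good* if its probability is at least $e^{-K}$. The probability that $H$ lies in no good cell is at most $e^{-r}+e^{-K/2}$.

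Fix a good cell $\mathcal C$ and $H_0\in\mathcal C$. Let $P$ be the law of the observations given $H\in\mathcal C$. Let $P'$ be their law given also $x=1$. Then
$$\mathbb E[\xi f\mid\mathcal C]=P'(f)-P(f).$$

**Lemma B.1.** *There is a probability measure $\nu=\ell\gamma$ on $\mathbb R^E$ with $\ell=\int_0^1T_t\ell_0\,dt$, $\frac12\le\ell_0\le\frac32$ and $|\nabla\log\ell|\le\theta$, such that for $d\ge1$,*
$$|\nu^{(d)}|\le\theta^d,\qquad\big|\nu^{(d)}-\mathbf 1\{d\le k\}\rho^{d/2}a_{H_0}^{(d)}\big|\le\theta^de^{-r}.$$

Let $Q=\nu^{\otimes p}$. Unless indicated otherwise, norms in this appendix are taken under $Q$. For $\alpha=(\alpha_1,\dots,\alpha_p)$, define
$$\varphi_\alpha=\prod_{j:\alpha_j\ne0}\big(h_{\alpha_j}(G_j)-\nu(h_{\alpha_j})\big),\qquad\varphi_\alpha^*=\prod_{j:\alpha_j\ne0}\frac{h_{\alpha_j}(G_j)}{\ell(G_j)}.$$
The $\varphi_\alpha$ with $|\alpha|\le d$ form a basis of the polynomials of degree at most $d$. Also, $Q(\varphi_\alpha\varphi_\beta^*)=\mathbf 1\{\alpha=\beta\}$. Write $g_\alpha=Q(g\varphi_\alpha^*)$.

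**Lemma B.2.** *For $R\ge2$, both $\|\sum c_\alpha\varphi_\alpha\|_R^2$ and $\|\sum c_\alpha\varphi^*_\alpha\|_R^2$ are at most $\sum(9R^2)^{|\alpha|}c_\alpha^2$. By duality, $\sum36^{-|\alpha|}g_\alpha^2\le\|g\|_2^2$.*

**Proposition B.3.** *We have $\sum_{1\le|\alpha|\le4K}B^{|\alpha|}P(\varphi_\alpha)^2\le\rho^{2/3}$, and likewise for $P'$.*

Define $L=\sum_{|\alpha|\le4K}P(\varphi_\alpha)\varphi_\alpha^*$, and define $L'$ from $P'$ in the same way. Then
$$P(f)=Q(Lf)\ \text{ for }\deg f\le4K,\qquad\|L-1\|_s\le\rho^{1/3},\tag{5}$$
and likewise for $P',L'$.

**Proposition B.4.** *There are numbers $m_\alpha$, vanishing for $|\alpha|>2K$ and satisfying $|1-m_\alpha|\le2^{|\alpha|-K/5}$, such that $Sg=\sum m_\alpha g_\alpha\varphi_\alpha$ obeys $\|Sg\|_q\le C\lambda^2\|g\|_q$ on $L^q(Q)$.*

**Lemma B.5.** *For $\deg f\le D$,*
$$\Big(\sum_\alpha144^{|\alpha|}Q(Lf\varphi_\alpha)^2\Big)^{1/2}\le(Cp^2D)^D\|f\|_{L^2(P)}.$$
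*The same bound holds with $L'$ in place of $L$.*

These five statements are proved in Sections B.3–B.5.

### B.2 Conclusion

Let $\deg f\le D$ and $P(f^2)=1$. For a polynomial $g$, we have $g-Sg=\sum(1-m_\alpha)g_\alpha\varphi_\alpha$. Cauchy–Schwarz, Lemmas B.2 and B.5, and Proposition B.4 give
$$|Q(Lf(g-Sg))|\le2^{-K/5}(Cp^2D)^D\|g\|_2\le2^{-K/6}\|g\|_2.\tag{6}$$
Polynomials are dense, so (6) holds for all $g\in L^2(Q)$. It also holds for $L'$.

Take $\mathcal B=\{L<1/2\}$, $g=\mathbf 1_{\mathcal B^c}(L'-L)/L$ and $w=S\mathbf 1_{\mathcal B}$. By (5),
$$\|g\|_q\le4\rho^{1/3},\qquad Q(\mathcal B)\le(2\rho^{1/3})^s=e^{-4\lambda^2+O(\lambda)}.$$
Since $L'-L=Lg+(L'-L)\mathbf 1_{\mathcal B}$, equations (5) and (6) give
$$\mathbb E[\xi f\mid\mathcal C]=P(f\,Sg)+\mathbb E[\xi fw\mid\mathcal C]+O(2^{-K/6}).$$

For a polynomial $u$ of degree at most $2K$, (5) and Hölder's inequality give $P(u^2)\vee P'(u^2)\le2\|u\|_q^2$. Hence
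$$P((Sg)^2)\le C\lambda^4\rho^{2/3},$$
$$\mathbb E[\xi^2w^2\mid\mathcal C]\le nP'(w^2)+P(w^2)\le Cn\lambda^4Q(\mathcal B)^{2/q}.$$
By Cauchy–Schwarz, $\mathrm{Adv}_{\mathcal C}^2\le\sqrt\rho+ne^{-3\lambda^2}$. Averaging over cells in (2),
$$\mathrm{Adv}^2\le\sqrt\rho+n(e^{-3\lambda^2}+e^{-r}+e^{-K/2})\le\sqrt\rho+ne^{-\lambda^2}.$$
This proves Theorem 2.1. ∎

### B.3 Proof of Proposition B.3

Under $P$ or $P'$, the graphs are independent given $H$. Each has law $P_{j,H}\in\{P_H,P_H^\bullet\}$, and at most two are rooted. Let $\Delta_{j,H}^{(d)}=P_{j,H}^{(d)}-\nu^{(d)}$. For independent $H,H'\sim\gamma(\cdot\mid\mathcal C)$, set
$$w_{j,d}=\big\|\langle\Delta_{j,H}^{(d)},\Delta_{j,H'}^{(d)}\rangle\big\|_{8K/d}.$$
If $\sum_jd_j\le4K$, Hölder's inequality gives
$$\sum_{\alpha:\,|\alpha_j|=d_j\ \forall j}P(\varphi_\alpha)^2=\mathbb E\prod_{j:d_j>0}\langle\Delta_{j,H}^{(d_j)},\Delta_{j,H'}^{(d_j)}\rangle\le\prod_{j:d_j>0}w_{j,d_j}.$$
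The sum in the proposition is therefore at most $\prod_j(1+\sum_{d=1}^{4K}B^dw_{j,d})-1$. We split the inner sum into three ranges.

*Step 1: $d\le k$.* For an unrooted graph, $w_{j,d}\le(p_*^{-1}+e^{-r})^2$. Since $kB^k=e^{O(\lambda)}$, this range contributes at most $p_*^{-2+o(1)}$. For a rooted graph, $|\Delta_{j,H}^{(d)}|\le2(164\rho^{3/4})^{d/2}+\theta^de^{-r}$, and the contribution is at most $CB\rho^{3/4}$.

*Step 2: $k<d\le\rho^{-7/8}$.* Here $w_{j,d}\le2(164\rho(d\vee r))^d+2\theta^{2d}e^{-2r}$. Splitting at $d=r$, the contribution is at most
$$C(164B\rho^{3/4})^{k+1}+Ce^{-r}\le p_*^{-9/8+o(1)}.$$

*Step 3: $\rho^{-7/8}<d\le4K$.* Put $R=8K/d$. Conditioning on $\mathcal C$ multiplies $L^R$ norms by at most $e^{K/R}=e^{d/8}$. Under the conditional law, Lemma A.1 thus gives $\|\langle a_H^{(d)},z\rangle\|_R\le(2R)^{d/2}|z|$, and likewise for $a_H^\bullet$. Expand the inner product and use (3) for $H'$:
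$$w_{j,d}\le(328R\rho^2d)^{d/2}+2(2R\rho\theta^2)^{d/2}+\theta^{2d}.$$
Now $328R\rho^2d=2624K\rho^2\le0.03/B^2$ and $2R\rho\theta^2\le16\rho^{1/8}$. Hence $B^dw_{j,d}\le e^{-d}$.

The total over all $j$ is at most $CB\rho^{3/4}+p\,p_*^{-9/8+o(1)}=o(\rho^{2/3})$. ∎

### B.4 Proof of Proposition B.4

*Step 1: a Markov semigroup.* On polynomials of one graph, define
$$U_zf=e^{-z}T_{e^{-z}}f+\nu(f)-e^{-z}\nu(T_{e^{-z}}f).$$
Then $U_z1=1$, and $h_\alpha-\nu(h_\alpha)$ is an eigenvector with eigenvalue $e^{-z(1+|\alpha|)}$ for $\alpha\ne0$. For real $z\ge0$, the last two terms equal the integral of $f$ against
$$(\ell-e^{-z}T_{e^{-z}}\ell)\,\gamma=\Big(\int_{e^{-z}}^1T_t\ell_0\,dt\Big)\gamma\ge0.$$
So $U_z$ is a Markov operator, and contracts $L^\infty$.

*Step 2: complex times.* Let $\mathcal Nh_\alpha=|\alpha|h_\alpha$. Then $U_z=e^{-zA}$, where $Af=(1+\mathcal N)f-\nu((1+\mathcal N)f)$. For a complex polynomial $f$ and $f_0=f-\nu(f)$, Gaussian integration by parts gives
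$$\nu(\bar f\,Af)=\nu(|f_0|^2+|\nabla f_0|^2)+\nu(\bar f_0\,\nabla f_0\cdot\nabla\log\ell).$$
The modulus of the last term is at most $\theta/2$ times the first. Hence $|\arg\nu(\bar fAf)|\le\theta$.

Differentiating along rays shows that $U_z$ contracts $L^2(\nu)$ for $|\arg z|\le\pi/2-\theta$. By density, it extends to a strongly continuous family on this sector, holomorphic inside. Apply Stein interpolation to $\zeta\mapsto U_{te^{i\phi\zeta}}$, for $t>0$ and $|\phi|\le\pi/2-\theta$. It shows that $U_z$ contracts $L^q(\nu)$ for $|\arg z|\le(2/q)(\pi/2-\theta)$.

With $\psi=2/s$, this includes $|\arg z|\le\pi/2-\psi$. By Fubini's theorem, $U_z^{\otimes p}$ contracts $L^q(Q)$ there.

*Step 3: the resolvent.* Let $\mathcal A=I+\sum_jA_j$, where $A_j$ acts on $G_j$. Then $\mathcal A\varphi_\alpha=\omega_\alpha\varphi_\alpha$, with $1+|\alpha|\le\omega_\alpha\le1+2|\alpha|$. For $\zeta=\tau e^{\pm2i\psi}$, integrate $e^{z\zeta}e^{-z\mathcal A}$ along the ray $\arg z=\pm(\pi/2-\psi)$. On polynomials, this gives
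$$\|(\mathcal A-\zeta)^{-1}\|_{q\to q}\le\frac1{(1+\tau)\sin\psi}.$$

*Step 4: the multiplier.* Put $a=1/(2\psi)=3\lambda$, so that $2^a\ge80K$. Define
$$m(\zeta)=\frac{\int_0^\infty\exp\big(-\cosh(t+a\log(\zeta/K))\big)\,dt}{\int_{\mathbb R}\exp(-\cosh t)\,dt}.$$
For real $t$ and $|y|\le1$, we have $\Re\cosh(t+iy)\ge e^{|t|}/4$. It follows that:

- $m$ is holomorphic and bounded by $C$ on $|\arg\zeta|\le2\psi$;
- in that sector, $|m(\zeta)|\le C\exp(-(|\zeta|/K)^a/4)\le Ce^{-10|\zeta|}$ for $|\zeta|\ge2K$;
- on the positive axis, $0\le m\le1$, and $1-m(\zeta)\le Ce^{-20K}$ for $\zeta\le K/2$.

Cauchy's formula on the boundary of the sector gives, for polynomials $g$,
$$\|m(\mathcal A)g\|_q\le C\psi^{-1}\log K\,\|g\|_q\le C\lambda^2\|g\|_q.$$
Set $m_\alpha=m(\omega_\alpha)\mathbf 1\{|\alpha|\le2K\}$. The third property gives the bound on $|1-m_\alpha|$. By Lemma B.2, the discarded terms have squared $L^4$ norm at most
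$$C\sum_{|\alpha|>2K}(144e^{-20})^{|\alpha|}g_\alpha^2\le C\|g\|_2^2.$$
Since $2\le q\le4$, the bound on $S$ follows for polynomials, and then on $L^q(Q)$ by density. ∎

### B.5 Further proofs

**Proof of Lemma B.1.** Let
$$b_0=\sum_{1\le|\alpha|\le k}(1+|\alpha|)(\sqrt\rho/\theta)^{|\alpha|}a_{H_0,\alpha}h_\alpha.$$
By (3) and hypercontractivity, under $\gamma$,
$$\|b_0\|_{2r}\le\sum_{d\ge1}(1+d)(328\rho^{1/4})^{d/2}\le1/(4e).$$
Let $b$ be $b_0$ clipped to $[-1/4,1/4]$. Then $\gamma((b-b_0)^2)\le4^{2r-2}\gamma(|b_0|^{2r})\le e^{-2r}$.

Take $\ell_0=1+T_\theta(b-\gamma(b))$. For $\alpha\ne0$, we have $\nu(h_\alpha)=\theta^{|\alpha|}\gamma(bh_\alpha)/(1+|\alpha|)$, which gives both coefficient bounds. Mehler's formula gives $|\nabla\ell_0|\le\theta/(4\sqrt{1-\theta^2})\le\theta/2$. Hence $|\nabla\ell|\le\theta/2$, while $\ell\ge1/2$. ∎

**Proof of Lemma B.2.** Consider one graph, and let $u=\sum_{\alpha\ne0}c_\alpha h_\alpha$. Both $u-\nu(u)$ and $u/\ell$ are centered under $\nu$. Their $L^R(\nu)$ norms are at most $3\|u\|_{L^R(\gamma)}$. Rio's inequality and hypercontractivity bound the squared norms in the lemma by
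$$c_0^2+9(R-1)\sum_{\alpha\ne0}(R-1)^{|\alpha|}c_\alpha^2.$$
This proves the claim for one graph. Induction on $p$, with the triangle inequality in $L^{R/2}$, gives the general case. ∎

**Proof of Lemma B.5.** *Step 1: comparison with $\gamma$.* Fix $H\in\mathcal C$, and let $\tilde P$ be the law of the observations given $H$. Take $\sigma=1/p$. By (4), each of the $p$ factors of $\hat{\tilde P}$ is within $1/(4p)$ of $1$ in $[\cdot]_\sigma$. Hence $[1/\hat{\tilde P}]_\sigma\le2$. Apply Lemma A.2 to $\mu=f\gamma$, for which $[\hat\mu]_\sigma\le2\|f\|_{L^2(\gamma)}$, and average over $H$:
$$\|f\|_{L^2(\gamma)}\le4(p\sqrt{2D})^D\|f\|_{L^2(P)}.\tag{7}$$

*Step 2: multiplication by $f$.* Group the Hermite expansion of $f$ by the set $J$ of graphs involved. This gives at most $(p+1)^D$ pieces $f_J$, each with $|J|\le D$ and $\|f_J\|_{L^2(\gamma)}\le\|f\|_{L^2(\gamma)}$.

Write $N_W(\mu)^2=\sum W^{|\alpha|}\mu(\varphi_\alpha)^2$. Let $N_{W,J}$ be the same norm with $h_{\alpha_j}$ in place of $h_{\alpha_j}-\nu(h_{\alpha_j})$ for $j\in J$. In one coordinate, this change of basis and its inverse are the identity plus a rank-one map. For $W\le864$, that map has norm at most $(\sum_{d\ge1}W^d\theta^{2d})^{1/2}\le1$. So the two norms agree within a factor $2^D$.

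If $u$ is a Hermite component of degree $d$ in the graphs of $J$, then $f_Ju$ has degree at most $D+d$. Under $\gamma$, hypercontractivity gives $\|f_Ju\|_2\le3^{(D+d)/2}\|f_J\|_2\|u\|_2$. Sum over $d$ by Cauchy–Schwarz, for each fixed $(\alpha_j)_{j\notin J}$:
$$N_{144,J}(f_JLQ)\le\sqrt2\cdot432^{D/2}\,\|f\|_{L^2(\gamma)}\,N_{864,J}(LQ).$$
Proposition B.3 gives $N_{864}(LQ)\le2$. Sum over $J$ and apply (7). The proof for $L'$ is identical. ∎

## C Proof of Theorem 2.2

Condition on $Y=(H,G_2,\dots,G_p)$. Then $f$ is a polynomial in $G_1\sim P_H$, and $\mathbb E[\xi f\mid Y]=(P_H^\bullet-P_H)(f)$.

Take $\sigma=\sqrt{2D}$ and $c=1/8100$. If $r_H\le c/(\rho D)$, the right-hand side of (4) is at most $45\sqrt{\rho Dr_H}\le1/2$. Lemma A.2 then gives
$$\mathrm{Adv}_Y\le[(\hat P_H^\bullet-\hat P_H)/\hat P_H]_\sigma\le180\sqrt{\rho Dr_H}.$$
By Lemma A.1, $\mathbb Er_H\le2$. Equation (2) yields $\mathrm{Adv}^2\le C\rho D+ne^{-c/(\rho D)}$. ∎

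## D Proof of Theorem 3.1

We return to the model of Section 1. The *size* of a polynomial is the sum of the absolute values of its coefficients.

**Proposition D.1.** *Let the pairs $(G_e,G'_{\pi(e)})$, $e\in E$, be independent Gaussian pairs with standard marginals and correlation $\tau$. Suppose $C\log n/n\le\tau^2\le1/4$. There are polynomials $g_v(G,G')$, $v\in[n]$, of degree at most $D_0=O(\tau^{-2}\log^2n)$ and size $n^{O(D_0)}$, such that for every $\pi$,*
$$\|g_v-\mathbf 1\{\pi(1)=v\}\|_4\le n^{-4}.$$
*Relabeling $G'$ permutes the $g_v$ accordingly.*

**Lemma D.2.** *Let $t$ take values in $[0,1]$, and let $t_D$ be the degree-$D$ Hermite truncation of $T_{1/6}t$. Under $\mathcal N(0,\Sigma)$ with $|\Sigma-I|_{\rm op}\le1/2$, we have $\|t_D-T_{1/6}t\|_4\le2^{-D}e^{|\Sigma-I|^2}$.*

Note that $T_{1/6}t(G)$ is the conditional mean of $t(G/6+\sqrt{35/36}\,Z)$ given $G$. Adding this noise divides correlations by $36$, and taking conditional means does not increase $L^4$ errors.

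### D.1 Conclusion

*Case (i).* If $\rho^2$ exceeds a large constant times $\log n/n$, apply Proposition D.1 to $(G_1,G_2)$.

Otherwise, we use Theorem 2.1 of Even and Ganassali (2026). It states that, for large $n$, maximum likelihood aligns $m$ graphs of correlation $\rho'$ exactly with probability at least $1-e^{-cnm\rho'^2}$, provided $\rho'\ge C\sqrt{\log n/(nm)}$ and $m\rho'\le c$.

Take $\rho'=\rho/36$ and $m=\lceil C_0\log n/(n\rho^2)\rceil$, with $C_0$ large. If the constant in Theorem 3.1 is large compared with $C_0$, then $2\le m\le p$ and $m\rho$ is small. Apply Lemma D.2, conditionally on $\pi^\star$, to the resulting estimate $t$ of $x$. Since $|\Sigma-I|^2\le n^2m^2\rho^2=O(\rho^{-2}\log^2n)$, this proves (i).

*Case (ii).* Apply Proposition D.1 with $\tau=\sqrt\rho$, so that $D_0=O(\rho^{-1}\log^2n)$. Set
$$F(G_1,G_2,H)=\sum_vg_v(G_1,H)\,g_v(G_2,H).$$
This polynomial is invariant in $H$, has degree at most $2D_0$, and has size $n^{O(D_0)}$. Conditionally on any $\pi^\star$,
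$$\|F-x\|_2\le3n^{-3}.\tag{8}$$
For an invariant polynomial $u$, define
$$\hat u=\frac1{p-2}\sum_{j\ge3}(T_{1/\sqrt\rho}\,u)(G_j).\tag{9}$$
Given $(H,G_1,G_2)$, the summands are independent with mean $u(H)$. Apply (9) to $u=F(G_1,G_2,\cdot)$. Each summand has degree at most $2D_0$ and second moment $n^{O(D_0)}$. The additional squared error is $n^{O(D_0)}/(p-2)$, which proves (ii). ∎

### D.2 Further proofs

**Proof of Lemma D.2.** Under $\gamma$, hypercontractivity bounds the $L^8$ norm of the remainder by $(7/36)^{D/2}\le2^{-D}$. The density of $\mathcal N(0,\Sigma)$ has squared $L^2(\gamma)$ norm $\det(I-(\Sigma-I)^2)^{-1/2}\le e^{|\Sigma-I|^2}$. Apply Cauchy–Schwarz. ∎

**Proof of Proposition D.1.** Let $\tilde G,\tilde G'$ be the noisier graphs, with correlation $\tau'=\tau/36$. Take $s=\lceil C_0\tau^{-2}\log n\rceil\le n$. For injections $\mathbf u,\mathbf v:[s]\to[n]$, let $t(\mathbf u,\mathbf v)$ indicate that
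$$\sum_{i'\ne i}\tilde G_{u_iu_{i'}}\tilde G'_{v_iv_{i'}}\ge(s-1)\tau'/2\quad\text{for all }i\in[s].$$
Call $i$ *wrong* if $v_i\ne\pi(u_i)$. If no index is wrong, Hanson–Wright gives $\mathbb P(t=0)\le2se^{-cs\tau^2}$.

If $w\ge1$ indices are wrong, sum the left-hand sides over these indices. A term has nonzero mean only when $i$ and $i'$ are swapped, so the total mean is at most $w\tau'$. The quadratic form has bounded operator norm and squared Frobenius norm $O(ws)$. Hence $\mathbb P(t=1)\le2e^{-cws\tau^2}$.

For fixed $\mathbf u$ with $u_1=1$, at most $(sn)^w$ tuples $\mathbf v$ have $w$ wrong indices. For $C_0$ large, the triangle inequality gives
$$\Big\|\sum_{\mathbf v:v_1=v}t(\mathbf u,\mathbf v)-\mathbf 1\{\pi(1)=v\}\Big\|_4\le n^{-5}.$$
Take conditional means given $(G,G')$, and truncate each term by Lemma D.2. Each term depends on two $s\times s$ submatrices, for which $|\Sigma-I|^2\le s^2\tau^2$. The total truncation error is at most $n^s2^{-D_0}e^{s^2\tau^2}\le n^{-5}$, for a suitable $D_0=O(\tau^{-2}\log^2n)$.

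The same polynomial is used for every $\mathbf v$, which gives equivariance. Its Hermite coefficients are bounded by $1$, which gives the size bound. ∎

## E Proof of Theorem 3.2

Let $m=\lceil\log n/\log\log n\rceil$ and $R=\rho^{-1}\log^4n$. We keep $F$ and $D_0$ from (8), and view $H$ as a symmetric matrix with zero diagonal.

**Lemma E.1.** *For each constant $A$ and $n\ge n_0(A)$, there is an $N\times n$ matrix $V(H)$, with $n\le N\le n^{18}$, such that*
$$\big\|\,|V^\top V-I|_{\rm op}\big\|_R\le n^{-A}.$$
*Its entries are polynomials of degree $O_A(m)$, and relabeling $H$ permutes its columns $V_v$ accordingly.*

In the space of symmetric $3$-tensors on $\mathbb R^N$, consider the compact manifold
$$\mathcal M=\Big\{\sum_{v=1}^nO_v^{\otimes3}:\ O_1,\dots,O_n\text{ orthonormal}\Big\}.$$

**Lemma E.2.** *There is a polynomial map $\Phi$ from this space to itself, of degree $O(1)$ and size $N^{O(1)}$, with the following property. For $y\in\mathcal M$ and $h$ normal to $\mathcal M$ at $y$, we have $\Phi(y)=0$ and $\Phi'(y)h=h$.*

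### E.1 Construction of the estimator

*Step 1: estimating two invariants.* The entries of $X=\sum_vV_v^{\otimes3}$ and $Y=VHV^\top$ are invariant polynomials. They have degree at most $k_0=O_A(m)$ and $L^2$ norm $O(n)$. Estimate them by (9). By Rio's inequality and hypercontractivity, each error has $L^R$ norm at most
$$Cn\sqrt{R/p}\,(R/\rho)^{k_0/2}.$$
Under the assumption on $p$, this is at most $n^{-A}N^{-3}$.

Let $O$ be a polar factor of $V$, so that $|V-O|_{\rm op}\le|V^\top V-I|_{\rm op}$. Then
$$\varepsilon:=\Big|\hat X-\sum_vO_v^{\otimes3}\Big|+|\hat Y-OHO^\top|\quad\text{satisfies}\quad\|\varepsilon\|_{R/3}\le Cn^{1-A}.\tag{10}$$

*Step 2: projecting onto $\mathcal M$.* Suppose $\varepsilon\le n^{-8}$ and $|H|\le n^2$. Let $y=\sum\tilde O_v^{\otimes3}$ be a nearest point of $\mathcal M$ to $\hat X$. Then $h=\hat X-y$ is normal at $y$, and $|h|\le\varepsilon$.

For each $v$, we have $\sum_w\langle\tilde O_w,O_v\rangle^3\ge1-2\varepsilon$ and $\sum_w\langle\tilde O_w,O_v\rangle^2\le1$. After reordering, this gives $|\tilde O_v-O_v|\le2\sqrt\varepsilon$. Hence $\tilde H=\tilde O^\top\hat Y\tilde O$ satisfies $|\tilde H-H|\le1/n$.

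Given $\pi^\star$, $u=F-x$ is a polynomial of degree at most $2D_0$ in the standard Gaussian vector $(H,Z_1,Z_2)$. Thus $\||\nabla^ju|\|_2\le(2D_0)^{j/2}\|u\|_2$. Moving $H$ by at most $1/n$, with $G_1,G_2$ fixed, shifts this vector by at most $2/n$. Taylor's formula and (8) give
$$\Big\|\sup_{|\Delta|\le1/n}|F(G_1,G_2,H+\Delta)-x|\Big\|_2\le6n^{-3}.\tag{11}$$
Here and below, $F$ ignores diagonal entries.

*Step 3: expressing $F$ through $y$ and $\hat Y$.* Average each monomial of $F$ over relabelings of its last argument, and apply Möbius inversion on set partitions. This writes $F(G_1,G_2,\tilde H)$ as a combination of unrestricted sums
$$\sum_{v_1,\dots,v_l\in[n]}\ \prod_{\{i,j\}}\tilde H_{v_iv_j},$$
indexed by multigraphs with at most $2D_0$ edges, loops allowed. The coefficients are polynomials in $G_1,G_2$ of total size $n^{O(D_0)}$.

For every $d\ge1$, we obtain $\sum_v\tilde O_v^{\otimes d}$ by contracting copies of $y$ along a path, and taking a trace if necessary. Each sum above is therefore a contraction of $O(D_0)$ copies of $y$ and $\hat Y$. Hence
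$$F(G_1,G_2,\tilde H)=\mathcal F(G_1,G_2,y,\hat Y)$$
for a fixed polynomial $\mathcal F$ of degree $O(D_0)$ and size $n^{O(D_0)}$.

*Step 4: a holomorphic formula for the projection.* Let $\mathcal R(y,h)=\Phi(y+h)-\Phi(y)-\Phi'(y)h$. All its monomials are at least quadratic in $h$. So there is a constant $C_1\ge8$, independent of $A$, with the following property. For complex tensors with $|X|\le n^3$ and $|z|\le n^{-C_1}$, the map
$$h\mapsto z-\mathcal R(X-h,h)$$
is a $\frac12$-contraction of the ball $|h|\le2n^{-C_1}$. Its fixed point $h(X,z)$ is holomorphic, as a uniform limit of polynomial iterates.

If $\varepsilon\le n^{-C_1}$ and $(\hat X,\Phi(\hat X))$ lies in this domain, Lemma E.2 shows that the vector $h$ of Step 2 equals $h(\hat X,\Phi(\hat X))$.

*Step 5: truncation.* Define
$$\Psi(G_1,G_2,X,Y,z)=\mathcal F(G_1,G_2,X-h(X,z),Y).$$
It is holomorphic and bounded by some $M=n^{O(D_0)}$, $M\ge1$, on the unit ball of the norm
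$$\eta=n^{-3}|(G_1,G_2,X,Y)|\vee n^{C_1}|z|.$$
By Cauchy's estimate, its homogeneous Taylor component of degree $j$ is bounded by $M\eta^j$.

Choose $R_0=O(D_0\log n)$ with $M2^{-R_0}\le n^{-3}$. Let $f$ be the Taylor polynomial of degree $R_0$, evaluated at $(G_1,G_2,\hat X,\hat Y,\Phi(\hat X))$. It is a real polynomial in the observations, of degree $O_A(R_0m)=O_A(\rho^{-1}\log^4n)$.

Let $\bar\eta=\eta\vee n^{-2}|H|\vee n^{C_1}\varepsilon$, with $\eta$ evaluated at that point. We have $|\Phi(\hat X)|\le n^C(\varepsilon+\varepsilon^C)$ and $R_0=o(R)$. By (10), a large enough numerical $A$ ensures $\|\bar\eta\|_{2R_0}\le1/4$.

- On $\{\bar\eta\le1/2\}$, Steps 2–4 give $|f-F(G_1,G_2,\tilde H)|\le M2^{-R_0}$.
- On $\{\bar\eta>1/2\}$, we have $|f-x|\le3M(2\bar\eta)^{R_0}$, whose $L^2$ norm is at most $3M2^{-R_0}$.

Together with (11), this gives $\|f-x\|_2\le10n^{-3}$ and proves the theorem. ∎

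### E.2 Proof of Lemma E.1

*Step 1: the features.* For a permutation $\sigma$ of $[m]$ fixing $m$, take the path $0,1,\dots,2m$ and add the chords $\{i,m+\sigma(i)\}$, $i\in[m]$. This simple graph has $3m$ edges and maximum degree $3$. Its only leaf is the root $0$.

Each such graph has at most $4^m$ Hamiltonian paths from its root. The set $\mathcal T$ of isomorphism classes therefore satisfies $(m-1)!/4^m\le|\mathcal T|\le m!$, so $|\mathcal T|=n^{1+o(1)}$.

For $T\in\mathcal T$, set
$$\phi_T(u)=\big((n-1)\cdots(n-2m)\,|\mathrm{Aut}\,T|\big)^{-1/2}\sum_{\iota}\prod_{\{i,j\}\in T}H_{\iota(i)\iota(j)},$$
where $\iota$ runs over injections with $\iota(0)=u$. Then $\mathbb E\phi_T(u)\phi_T(v)=\delta_{uv}$. Let $\phi(u)=|\mathcal T|^{-1/2}(\phi_T(u))_T$ and $\kappa_{uv}=\langle\phi(u),\phi(v)\rangle$.

*Step 2: a moment bound.* Let $r$ be the largest even integer below $n^{1/15}$. We claim that
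$$\|\kappa_{uv}-\delta_{uv}\|_r\le n^{-1/15+o(1)}.\tag{12}$$
The $r$-th moment is the average of $\mathbb E\prod_{i\le r}(\phi_{T_i}(u)\phi_{T_i}(v)-\delta_{uv})$ over independent uniform $T_1,\dots,T_r$.

Fix the $T_i$ and take two copies of each. By Wick's formula, the expectation is a sum over perfect matchings of the $6mr$ edges, together with an identification of the endpoints of matched edges. Centering removes the matchings in which the two copies of some $T_i$ are matched entirely with each other.

The identifications partition the vertices into classes. In a contributing term, each class has at least two vertices, and at most one from each copy. Call a non-root vertex *regular* if its class consists of two non-root vertices, and *irregular* otherwise. With $b$ irregular vertices, the number of classes containing no root is at most $(4mr-b)/2+b/3$. After normalization, such a matching contributes at most $2n^{-b/6}$.

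We now count these matchings.

- The irregular vertices can be chosen in $\binom{4mr}b\le(4m)^be^r$ ways.
- At most $3b+2r$ edges touch a root or an irregular vertex. They are matched among themselves, in at most $(12mr)^{3b/2+r}$ ways.
- Follow the path in each copy. At a regular vertex, the incoming edge determines its partner, and the remaining edges can be matched in at most two ways. This gives a factor $2^{4mr}$.

The total contribution for a given $b$ is thus at most $n^{(r-b)/15+o(r+b)}$.

By connectivity, a copy without irregular vertices is matched entirely with one other copy, which is then isomorphic to it. So if $T_i$ occurs only once in the list, each of its two copies contains an irregular vertex. Let $W$ be the number of $i$ with $T_i\in\{T_1,\dots,T_{i-1}\}$. Then $b\ge2(r-2W)$. Summing over $b$, the $r$-th moment is at most
$$n^{-r/15+o(r)}\,\mathbb E\,n^{4W/15}\le n^{-r/15+o(r)}\big(1+n^{4/15}r/|\mathcal T|\big)^r.$$
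This proves (12).

*Step 3: amplification.* By (12), $\varepsilon_0=\max_{u,v}|\kappa_{uv}-\delta_{uv}|$ satisfies $\|\varepsilon_0\|_r\le n^{-1/16}$. Let $V^0$ have columns $\phi(u)^{\otimes17}$, so that $N=|\mathcal T|^{17}$. Then
$$t:=|V^{0\top}V^0-I|_{\rm op}\le C\varepsilon_0+Cn\varepsilon_0^{17},\qquad\|t\|_{r/17}\le Cn^{-1/16}.$$
Let $q_j$ be the degree-$j$ Taylor polynomial of $z^{-1/2}$ at $1$, and put $V=V^0q_j(V^{0\top}V^0)$. Then $|V^\top V-I|_{\rm op}\le C_j(t^{j+1}+t^{2j+1})$. Take $j=\lceil16A\rceil$. Since $\rho\ge n^{-1/16}$, we have $R=o(r)$, and the lemma follows. ∎

### E.3 Proof of Lemma E.2

Define $\Gamma=(\Gamma_1,\Gamma_2)$ by
$$\Gamma_1(y)_{ijkl}=\sum_a(y_{ija}y_{kla}-y_{ika}y_{jla}),\qquad\Gamma_2(y)_{ijk}=\sum_{a,b,c}y_{iab}y_{cab}y_{cjk}-y_{ijk}.$$
This map is equivariant under the orthogonal group and vanishes on the orbit $\mathcal M$. Let $J=\Gamma'(y_0)$, where $y_0=\sum_{v\le n}e_v^{\otimes3}$ and $(e_v)$ is the standard basis.

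Suppose $Jh=0$. The entries $(i,i,k,l)$ of $\Gamma_1$, with $i\le n$ and $k,l\ne i$, give
$$h_{ikl}=-\mathbf 1\{k=l\le n\}h_{iik}.$$
The entries of $\Gamma_2$ give $h_{iii}=0$ for $i\le n$, and $h_{ijk}=0$ for $i,j,k>n$. Up to symmetry, the only remaining entries are $h_{iik}$ with $i\le n$ and $k\ne i$, subject to $h_{iik}=-h_{kki}$ for $k\le n$. These tensors are exactly the infinitesimal rotations of $y_0$. Hence $\ker J$ is the tangent space.

Extend $J^*J$ by zero on the orthogonal complement of the symmetric tensors. Then $36J^*J$ is a symmetric integer matrix of norm $N^{O(1)}$. It commutes with all permutations of $[N]$ that preserve $[n]$. The matrices with this property form an algebra of dimension $O(1)$, since these permutations have $O(1)$ orbits on $6$-tuples.

The minimal polynomial of $36J^*J$ therefore has bounded degree and integer coefficients of size $N^{O(1)}$. Write it as $t\chi(t)$, where $\chi(0)$ is a nonzero integer. Set $q(t)=(1-\chi(36t)/\chi(0))/t$ and
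$$\Phi(y)=q\big(\Gamma'(y)^*\Gamma'(y)\big)\,\Gamma'(y)^*\,\Gamma(y).$$
Then $\Phi(y_0)=0$, and $\Phi'(y_0)=q(J^*J)J^*J$ is the orthogonal projection onto the normal space. Equivariance gives the same conclusion at every point of $\mathcal M$. ∎
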